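\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newcommand{\CL}{\mathcal L}
\newcommand{\CN}{\mathcal N}
\newcommand{\CO}{\mathcal O}
\newcommand{\CP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fin}{\mbox{\ $\Box$}\medskip}

\begin{document}

\title{The Price of Unknown Design Marginals\\ in Minimax Goodness-of-Fit Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function $f\circ F$ is observed with standard Gaussian noise at $n$ random
points with $d$ independent coordinates, $F$ being the vector of marginal
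distribution functions. We test $f=0$ against alternatives that are separated
from zero in $L_2$ and lie in a sign-symmetric ellipsoid for the tensor product
Fourier basis. Ingster and Sapatinas found the rate and sharp asymptotics for
known $F$. They conjectured that these persist, under suitable constraints,
when $F$ is unknown and is replaced by its empirical version.

We prove a lower bound, valid for all tests, that limits this extension. In
effect, not knowing $F$ spreads a frequency $l$ over $1+l^2/n$ neighbouring
frequencies. For $d=1$ the bound gives the separation rate of every ellipsoid
that satisfies a standard growth condition. In each finite dimension we
construct ellipsoids that meet all the assumptions of the known-design theory
and whose rate, which we determine, is slower by a power of $n$. It can be
$n^{-1/4}$ while the known-design exponent is arbitrarily close to $1/2$. Such
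a loss can occur inside a Sobolev ball of order $s$ if and only if $s<1$.

We also prove the conjecture, with the sharp constants, under a stability
condition on the ellipsoid. The condition holds for the Sobolev, tensor
product, analytic and Sloan--Wo\'zniakowski examples of Ingster and Sapatinas.
\end{abstract}

\section{Introduction}

We study the regression model
\begin{equation}\label{model}
x_i=f(F(y_i))+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
The design points $y_i=(y_i^k)$ are independent and identically distributed
({\em iid}). Each has $d$ independent real coordinates, $1\le d\le\infty$, with
densities $p_k$ and distribution functions $F_k$, and $F(y)=(F_k(y^k))_k$. The
errors $\xi_i$ are {\em iid} standard Gaussian and independent of the design.
The points $t_i=F(y_i)$ are uniform on $\Delta=[0,1]^d$. Given $r_n\to0$, we
test
\begin{equation}\label{hyp}
H_0:\ f=0\qquad\text{against}\qquad H_1:\ f\in\CF,\ \|f\|\ge r_n,
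\end{equation}
where $\|\cdot\|$ is the norm of $L_2(\Delta)$ and $\CF$ is an ellipsoid for
the tensor product Fourier basis.

If $p=(p_k)$ is known, the $t_i$ are observed. For this case Ingster and
Sapatinas \cite{IS} obtained the separation rates and the sharp asymptotics of
the error probabilities, using $U$-statistics in the pairs $(x_i,t_i)$. Their
answers depend on the lengths of the axes of $\CF$, and not on which frequencies
carry those axes. In Section 7.1 of \cite{IS} they conjecture that both main
theorems extend to unknown $p$, with each $F_k$ replaced by the empirical
distribution function. The conjecture allows for additional constraints, which
are not spelled out.

Expansions in a basis composed with the design distribution function are known
as warped expansions. They were studied for estimation, also with an estimated
$F$, by Kerkyacharian and Picard \cite{KP} and Chagny \cite{Ch}. Brutti
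\cite{Br} built goodness-of-fit tests from warped wavelets; he assumes that $F$
is known and names this as the main limitation of the method. Comminges and
Dalalyan \cite{CD} extended the sharp asymptotics of \cite{IS} to composite
hypotheses, again for the uniform design. Testing rates for more general
designs are available when smoothness is measured in the original coordinates
(see, e.g., \cite{GL}, \cite{GBT}). Kumar \cite{Ku} considered the related
problem of recovering a trigonometric polynomial of fixed degree from ordered
samples at unknown uniform locations. We know of no earlier proof or disproof
of the conjecture.

The aim of this paper is to find out how far the results of \cite{IS} extend to
unknown marginals. The main result is a lower bound for all tests
(Theorem~\ref{T1}), which holds even if the $p_k$ are known to be within a fixed
$\e>0$ of the uniform density. It shows that the positions of the frequencies
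matter once they exceed $\sqrt n$. Under the growth condition {\bf (B0)} below,
the bound is attained for every sign-symmetric ellipsoid when $d=1$. For
$2\le d<\infty$ it is attained on a family of Sobolev ellipsoids with a thinned
spectrum, where a further regime appears.

Here is a simple instance. Let $d=1$, and let $\CF$ consist of the functions
with frequencies $\pm1,\pm4,\pm9,\ldots$ whose Fourier coefficients satisfy
$\sum|l||\theta_l|^2\le1$. All the assumptions of \cite{IS} hold, and the
separation rate for known $p$ is $n^{-2/5}$. For unknown $p$ it is $n^{-1/3}$.

Some constraint is therefore needed. Theorem~\ref{T2} gives one, on the
ellipsoid alone, under which the conjectured test is asymptotically minimax.
It covers all the examples in Section 6 of \cite{IS}.

\section{Preliminaries and assumptions}

\subsection{Minimax testing with unknown marginals}

Let $\CP$ be the set of all $p=(p_k)$. For a fixed $\e\in(0,1)$, let $\CP_\e$
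consist of those $p$ for which every $p_k$ is a density on $[0,1]$ with values
in $[1-\e,1+\e]$. Put $\CF(r)=\{f\in\CF:\|f\|\ge r\}$. The errors of a test
$\psi$ are
$$
\alpha(\psi)=\sup_pE_{0,p}\psi,\qquad
\beta(\CF,r_n,\psi)=\sup_p\sup_{f\in\CF(r_n)}E_{f,p}(1-\psi).
$$
Here $p$ ranges over either $\CP$ or $\CP_\e$. Every result below holds for
both choices, since lower bounds are proved for $\CP_\e$ and upper bounds for
$\CP$. We write $\gamma(\CF,r_n,\psi)$ for the sum of the two errors,
$\gamma(\CF,r_n)$ for its infimum over $\psi$, and $\beta(\CF,r_n,\alpha)$ for
the infimum of $\beta(\CF,r_n,\psi)$ subject to $\alpha(\psi)\le\alpha$. A
sequence $r_n^*$ is a {\em separation rate} if $\gamma(\CF,r_n)\to1$ whenever
$r_n/r_n^*\to0$, and $\gamma(\CF,r_n)\to0$ whenever $r_n/r_n^*\to\infty$.

Let $R_i^k$ be the rank of $y_i^k$ among $y_1^k,\ldots,y_n^k$. The empirical
version of $t_i$ is $\hat t_i=(R_i^k/n)_k$. A {\em rank test} is a function of
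the pairs $(x_i,\hat t_i)$. Since $R_i^k$ is also the rank of $t_i^k$, the error
probabilities of a rank test are the same for all $p$.

We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$.

\subsection{Assumptions}

Put $e(x)=\exp(2\pi\mathrm ix)$ and $e_l(t)=e(l\cdot t)$. Let $\CL$ be an
infinite subset of $\Z^d$; for $d=\infty$ its elements have finitely many
nonzero coordinates. Given numbers $c_l\ge0$, let
$$
\CF=\Big\{f=\sum_{l\in\CL}\theta_le_l:\ \theta_{-l}=\bar\theta_l,\
\sum_{l\in\CL}c_l^2|\theta_l|^2\le1\Big\},
$$
$$
\CN(C)=\{l\in\CL:c_l<C\},\qquad N(C)=\#\CN(C).
$$
The next two assumptions, labelled as in \cite{IS}, are in force throughout.

\medskip
{\bf (A1)} $N(C)<\infty$ for all $C$.

\smallskip
{\bf (D1)} $\CL$ and $c_l$ are invariant under changes of sign of the
coordinates of $l$.

\medskip\noindent
Under {\bf (D1)}, $\CF$ is the ellipsoid that \cite{IS} defines through products
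of sines and cosines, and assumption {\bf (A2)} of that paper holds. For rates
we also use the growth condition

\medskip
{\bf (B0)} $N(C)=o(C^4)$ as $C\to\infty$.

\medskip\noindent
The known-design rate in \cite{IS} is $C_n^{-1}$, where
\begin{equation}\label{balance}
C_n^4N(C_n)\asymp n^2.
\end{equation}
When \eqref{balance} has a solution, {\bf (B0)} is equivalent to the requirement
$N(C_n)=o(n)$ made there. Assumption {\bf (A3)} of \cite{IS}, that $\CF$ is
bounded in $L_q$ for some $q>4$, is not needed for our theorems.

\section{Rate optimality}

To a frequency $l$ and a coordinate $k$ we attach the segment
$$
S_k(l)=\{m\in\Z^d:\ |m_k-l_k|\le l_k^2/n,\ \ m_j=l_j\ \text{for}\ j\ne k\}.
$$
Define
$$
N_k(C)=\#\bigcup_{l\in\CN(C)}S_k(l),\qquad
W(C)=1+\frac1n\max_{l\in\CN(C)}\max_kl_k^2,
$$
$$
W_*(C)=1+\frac1n\max_{l\in\CN(C)}\max_{j\ne k}\min(l_j^2,l_k^2),
$$
with $W_*=1$ for $d=1$. The role of $N(C)$ will be played by
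\begin{align*}
D_n^-(C)&=\min\Big\{n,\ \max\big(\max_kN_k(C),\,W_*^2(C)\big)\Big\},\\
D_n^+(C)&=\begin{cases}\min\{n,\ N_1(C)\},&d=1,\\
\min\{n,\ (N(C)+W(C))\,W(C)\},&2\le d<\infty.\end{cases}
\end{align*}
Both are set to zero if $\CN(C)$ is empty. They are nondecreasing in $C$ and
are at least $\min\{n,N(C)\}$. Let
\begin{equation}\label{rpm}
r_n^\pm=\inf_{C>0}\Big\{C^{-1}+n^{-1/2}D_n^\pm(C)^{1/4}\Big\}.
\end{equation}
Then $0<r_n^\pm\le n^{-1/4}$. If $C_n^4D_n^\pm(C_n)\asymp n^2$, then
$r_n^\pm\asymp C_n^{-1}$.

\begin{theorem}\label{T1}
(1) [Lower bounds] Let $1\le d\le\infty$. If $r_n/r_n^-\to0$, then
$\gamma(\CF,r_n)\to1$.

(2) [Upper bounds] Let $d<\infty$ and assume {\bf (B0)}. If
$r_n/r_n^+\to\infty$, then there are rank tests $\psi_n$ with
$\gamma(\CF,r_n,\psi_n)\to0$.
\end{theorem}

\begin{remark}{\rm
The following intuition is not used in the proofs. Each coordinate of
$t_i-\hat t_i$ behaves like $n^{-1/2}$ times a Brownian bridge. Seen as a
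function of the ranks, a wave of frequency $l\gg\sqrt n$ thus keeps its phase
over distances of order $n/l^2$ only. Its energy is spread over about $l^2/n$
frequencies. This is the classical broadening of a spectral line by phase
diffusion \cite{Lax}, and it accounts for $N_k$. If two coordinates are
broadened, the signal resembles a matrix of rank one and order $W_*$. Detecting
it in Gaussian noise needs energy $nr_n^2\gtrsim W_*$ (compare with
\cite{MRZ}). The truncation at $n$ comes from the statistic $\sum x_i^2$.}
\end{remark}

For $d=1$ we have $D_n^-=D_n^+$, which gives

\begin{corollary}\label{C1}
Let $d=1$ and assume {\bf (B0)}. The separation rate is
$$
r_n^*=\inf_{C>0}\Big\{C^{-1}+n^{-1/2}\min\{n,N_1(C)\}^{1/4}\Big\},
$$
where $N_1(C)$ counts the integers within distance $l^2/n$ of some
$l\in\CN(C)$.
\end{corollary}

One derivative is enough to prevent a loss in any finite dimension.

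\begin{corollary}\label{C2}
Let $d<\infty$ and $c_l\gtrsim|l|_\infty$. Assume {\bf (B0)}, and let $C_n$
satisfy \eqref{balance}. Then the separation rate is $C_n^{-1}$, as for a known
design.
\end{corollary}
{\bf Proof}. By \eqref{balance}, $C_n\lesssim\sqrt n$, so $W(C_n)\asymp1$. Hence
$D_n^\pm(C_n)\asymp N(C_n)$, and Theorem~\ref{T1} applies. \fin

\section{Sharp optimality}

\subsection{Extremal problem}

We recall the solution of the extremal problem in Section 4.1 of \cite{IS}. Put
$w_l=(1-c_l^2/C^2)_+$ for $l\in\CL$ and $w_l=0$ for $l\notin\CL$. Let
$I_1=\sum w_l$ and $I_0=\sum w_l^2$. The level $C=C_n$ and the value $u_n$ of
the problem are given by
\begin{equation}\label{extr}
r_n^2-C^{-2}=r_n^2I_0/I_1,\qquad u_n^2=n^2r_n^4I_0/(2I_1^2).
\end{equation}
In particular $C\ge1/r_n\to\infty$. Write $\CN=\CN(C_n)$ and $N=N(C_n)$. The
following assumptions are those of \cite{IS}.

\medskip
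{\bf (B1)} $N=o(n)$.

\smallskip
{\bf (B2)} $N(BC_n)\asymp N$ for each $B>0$.

\smallskip
{\bf (C1)} The order of $u_n$ is unchanged when $r_n$ is multiplied by any
$B_n\asymp1$.

\medskip\noindent
Under {\bf (B2)}, $I_0\asymp I_1\asymp N$. We add a stability condition.

\medskip
{\bf (E1)} There is a sequence $\delta_n\to0$ such that
$\max_{l\in\CN}|l|_1=o(n\delta_n)$ and
$$
\max\big\{|w_m-w_l|:\ l\in\CN,\ |m_k-l_k|\le\delta_n|l_k|\ \text{for all}\
k\big\}\to0 .
$$

If $\max_{\CN}|l|_1=o(\sqrt n)$, then {\bf (E1)} holds with
$\delta_n=n^{-1/2}$, because only $m=l$ is allowed.

\subsection{Sharp asymptotics}

Substituting $\hat t_i$ for $t_i$ in the statistic of \cite{IS} gives
\begin{equation}\label{U}
\hat U_n=\frac1n\sqrt{\frac2{I_0}}\sum_{i<j}x_ix_j\sum_{l\in\CN}
w_l\,e_l(\hat t_i-\hat t_j).
\end{equation}
Let $\psi_n^H$ reject when $\hat U_n>H$. Let $\Phi$ be the standard Gaussian
distribution function, and let $\Phi(H^{(\alpha)})=1-\alpha$.

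\begin{theorem}\label{T2}
Let $1\le d\le\infty$, $r_n\to0$ and $\alpha\in(0,1)$. Assume {\bf (B1)},
{\bf (B2)} and {\bf (E1)}. Then $\alpha(\psi_n^{H^{(\alpha)}})\to\alpha$ and
$$
\beta(\CF,r_n,\psi_n^{H^{(\alpha)}})\le\Phi(H^{(\alpha)}-u_n)+o(1),\quad
\gamma(\CF,r_n,\psi_n^{u_n/2})\le2\Phi(-u_n/2)+o(1).
$$
If {\bf (C1)} holds too, these tests are asymptotically minimax, and
\begin{equation}\label{G}
\beta(\CF,r_n,\alpha)=\Phi(H^{(\alpha)}-u_n)+o(1),\qquad
\gamma(\CF,r_n)=2\Phi(-u_n/2)+o(1).
\end{equation}
\end{theorem}

The inequalities ``$\ge$'' in \eqref{G} are Theorem 2(1) of \cite{IS}, which
proves them for the known uniform design under {\bf (A1)}, {\bf (A2)},
{\bf (B1)}, {\bf (B2)} and {\bf (C1)}. Only the upper bounds are new.

\section{Examples: rate and sharp asymptotics}

\subsection{Sobolev ellipsoids with a thinned spectrum}

Let $d<\infty$, let $a\ge2$ be an integer, and put $\kappa=d/a$. For
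$s>\kappa/4$, take
\begin{equation}\label{thin}
\CL=\{l\in\Z^d:\ |l_k|\in\{1,2^a,3^a,\ldots\}\ \text{for all}\ k\},\qquad
c_l=|l|_\infty^s.
\end{equation}
Then $N(C)\sim2^dC^{\kappa/s}$, so {\bf (B0)} and {\bf (B2)} hold. In
\eqref{extr} we get $Cr_n\asymp1$ and $u_n^2\asymp n^2r_n^{4+\kappa/s}$. This
gives {\bf (C1)}, and also {\bf (B1)} when $u_n\asymp1$. Finally,
$\sum c_l^{-v}<\infty$ for some $v\in(2,4)$. By the Hausdorff--Young and
H\"older inequalities, $\CF$ is bounded in $L_q$ with $1/q=1/2-1/v<1/4$, which
is {\bf (A3)}. Thus all the assumptions of \cite{IS} hold, and the known-design
rate is $n^{-b_0}$ with
$$
b_0=\frac{2s}{4s+\kappa}.
$$

\begin{corollary}\label{C3}
For the ellipsoid \eqref{thin} with unknown marginals, the separation rate is
$n^{-b}$, where
$$
b=\begin{cases}
\max\Big\{\dfrac14,\ \dfrac{2s}{4s+1},\
\min\Big(b_0,\ \dfrac{3s}{4s+\kappa+2}\Big)\Big\},&d=1,\\[3mm]
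\max\Big\{\dfrac14,\
\min\Big(b_0,\ \dfrac{3s}{4s+\kappa+2},\ \dfrac s{s+1}\Big)\Big\},&d\ge2.
\end{cases}
$$
In particular, $b<b_0$ if and only if $4s+\kappa<4$. If $4s+\kappa>4$ and
$u_n\asymp1$, the sharp asymptotics \eqref{G} hold.
\end{corollary}
{\bf Proof}. For $C>1$, let $M$ be the largest integer with $M^{as}<C$, and let
$L=M^a$. Then $L\asymp C^{1/s}$, $N=(2M)^d\asymp L^\kappa$ and $W=1+L^2/n$.

Let $d=1$. The frequencies $m^a$ with $M/2\le m\le M$ have gaps of order $L/M$,
and their segments have cardinality of order $W$. So
$N_1\gtrsim\min(L,MW)$. Conversely, $N_1\lesssim MW$, and for $L\le n$ all the
segments lie in $[-2L,2L]$. Hence
$$
D_n^\pm\asymp\min\{n,\ L,\ \max(L^\kappa,\,L^{\kappa+2}/n)\}.
$$

Let $d\ge2$. Now $W_*=W$, and the same count gives
$N_1\gtrsim\min(M^{d-1}L,\,NW)$. If $W\le2$, then $N_1\ge N\ge NW/2$. If $W>2$,
then $(M^{d-1}L)^2\ge M^dL^2\gtrsim n\cdot NW$. In both cases
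$N_1\gtrsim\min(n,NW)$, and therefore
$$
D_n^\pm\asymp\min\{n,\ \max(L^\kappa,\,L^{\kappa+2}/n,\,L^4/n^2)\}.
$$
For $D=n$, $L$, $L^\kappa$, $L^{\kappa+2}/n$ and $L^4/n^2$, the solution $C$ of
$C^4D\asymp n^2$ is a power of $n$ with exponent $1/4$, $2s/(4s+1)$, $b_0$,
$3s/(4s+\kappa+2)$ and $s/(s+1)$, respectively. This yields $b$. If
$4s+\kappa>4$ and $u_n\asymp1$, then $L\asymp n^{2/(4s+\kappa)}=o(\sqrt n)$, so
{\bf (E1)} holds. \fin

\begin{remark}{\rm
For each $s\in(0,1)$, a large $a$ gives $\kappa<\min(4s,4-4s)$ and hence a loss
of a power of $n$. So the smoothness $1$ in Corollary~\ref{C2} cannot be lowered
in any dimension. For $s\le1/4$ we have $b=1/4$, while $b_0\to1/2$ as
$a\to\infty$. This is the extreme case, since under {\bf (B0)} the rate is never
slower than $n^{-1/4}$.}
\end{remark}

\subsection{Sobolev, tensor product and Sloan--Wo\'zniakowski norms}

Let $u_n\asymp1$, and consider the following examples from Section 6 of
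\cite{IS}:
\begin{itemize}
\item the Sobolev norms $c_l^2=\sum_k|2\pi l_k|^{2\sigma}$ and
$c_l^2=(\sum_k|2\pi l_k|^2)^\sigma$, with $\sigma>d/4$;
\item the tensor product norm $c_l=\prod_{k:l_k\ne0}|2\pi l_k|^\sigma$ and its
ANOVA subspaces of positive order, with $\sigma>1/4$;
\item for $d=\infty$, the Sloan--Wo\'zniakowski norm
$c_l=\prod_{k:l_k\ne0}k^s|2\pi l_k|^\sigma$, with $\sigma\ne s$ and
$\min(\sigma,s)>1/4$.
\end{itemize}
Assumptions {\bf (B1)}, {\bf (B2)} and {\bf (C1)} are checked there, and the
asymptotics of $N(C)$ given there show that $N\le n^{1-\eta}$ for some $\eta>0$
and large $n$.

Let $l\in\CN$. Changing signs, or lowering nonzero values $|l_k|$ to smaller
nonzero values, keeps $l$ in $\CN$. Hence $\prod_{k:l_k\ne0}2|l_k|\le N$. It
follows that $|l|_1\le N$ and that $l$ has at most $\log_2N$ nonzero
coordinates. Take $\delta_n=n^{-\eta/2}$. Any $m$ in {\bf (E1)} has the same
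support as $l$, and $c_m/c_l=1+O(\delta_n\log n)$. So {\bf (E1)} holds, and we
obtain \eqref{G}. For the last norm, \cite{IS} required $\min(\sigma,s)>1/2$,
even with a known design, in order to verify {\bf (A3)}.

\subsection{Analytic functions}

For $c_l^2=\prod_{k=1}^d\cosh(2\pi\kappa l_k)$, $\kappa>0$, and $u_n\asymp1$,
assumptions {\bf (B1)}, {\bf (B2)} and {\bf (C1)} are again checked in
\cite{IS}. Here $|l|_1=O(\log n)$ on $\CN$, so {\bf (E1)} and \eqref{G} hold.

\section{Some general remarks}

\subsection{Constraints on the design}

The errors of a rank test do not depend on $p$. For rank tests, which include
those of the conjecture, Theorem~\ref{T1}(1) therefore holds at each single $p$,
even the uniform one. No constraint on the design densities can make these tests
attain the known-design rate when $b<b_0$ in Corollary~\ref{C3}. For arbitrary
tests our lower bound uses piecewise constant densities. We make no claim about
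tests that exploit a known smoothness of the $p_k$.

\subsection{Questions left open}

For $d\ge2$ the two parts of Theorem~\ref{T1} agree in Corollaries~\ref{C2}
and~\ref{C3}, but not for every ellipsoid. We have not determined the sharp
asymptotics in the range where the rate deteriorates. As in \cite{IS}, the tests
depend on $\CF$.

\section{Appendix 1: proof of lower bounds}

Write $r=r_n$ and $W_j=1+j^2/n$ for $j\in\Z$. Implied constants may depend on
$\e$. Take $C=2/r_n^-$ in \eqref{rpm}. This gives
$D_n^-(C)\ge n^2(r_n^-)^4/16$. Hence
$$
C\to\infty,\qquad Cr\to0,\qquad n^2r^4=o(D_n^-(C)),\qquad nr^4\to0 .
$$
After passing to subsequences and renumbering the coordinates, we are in one of
two cases:
\begin{itemize}
\item[(I)] $n^2r^4=o(N_1(C))$;
\item[(II)] there is a nonzero $l\in\CN(C)$ with $nr^2=o(W_{l_k})$ for $k=1,2$.
\end{itemize}
We construct a prior for $(p,f)$ on $\CP_\e\times\CF(r)$, and use the same prior
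for $p$ under $H_0$. It is enough to show that the total variation distance
between the two mixtures tends to zero. We may replace the sample size by an
independent Poisson variable $\nu$ with mean $2n$, since $\Pr(\nu\ge n)\to1$.

\subsection{Prior on the design}

We first describe one coordinate and omit its superscript. Divide $[0,1]$ into
$2n$ equal cells, numbered from the left. Let $v_1,\ldots,v_n$ be {\em iid}
uniform on $[-1,1]$. The density equals $1+\e v_j$ on cell $j$ and $1-\e v_j$ on
cell $2n+1-j$. A design point in either of these two cells receives the
{\em label} $J_i=j$. The two cells have total mass $1/n$ whatever $v_j$ is.
Hence the numbers of points with labels $1,\ldots,n$ are {\em iid} Poisson with
mean $2$, and are independent of $(v_j)$. Call a label {\em hidden} if no point
carries it. This has probability $\pi_0=\exp(-2)$.

In case (I), $p_1$ is drawn in this way. In case (II), $p_1$ and $p_2$ are drawn
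in this way, independently. All other marginals are uniform.

Let $\CG$ be generated by $\nu$, the design points and the $v_j$ with non-hidden
labels. The likelihood of the design does not involve the hidden $v_j$. So,
given $\CG$, they are still {\em iid} uniform. Integrating the density shows
that, in both halves of $[0,1]$,
\begin{equation}\label{walk}
t_i=\tau_i+\frac{\e}{2n}\sum_{j<J_i,\ j\ \mathrm{hidden}}v_j ,
\end{equation}
where $\tau_i$ is $\CG$-measurable. For $m\in\Z$, put
$$
\rho_m=E\,e\Big(\frac{m\e v_1}{2n}\Big)=\frac{\sin(\pi\e m/n)}{\pi\e m/n},
\qquad\text{so that}\quad 1-|\rho_m|\asymp\min(1,m^2/n^2).
$$
Let $H_{ii'}$ be the number of hidden labels between $J_i$ and $J_{i'}$. By
\eqref{walk},
\begin{equation}\label{decay}
\big|E\big(e(m(t_i-t_{i'}))\mid\CG\big)\big|=|\rho_m|^{H_{ii'}}.
\end{equation}

\begin{lemma}\label{LB}
The variable $B(m)=\sum_{i,i'\le\nu}|\rho_m|^{H_{ii'}}$ satisfies
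$EB(m)\lesssim n+n^2/W_m$.
\end{lemma}
{\bf Proof}. Pairs with equal labels contribute $6n$. Two given labels with $k$
labels between them contribute $8(1-\pi_0(1-|\rho_m|))^k$. Summing over labels
gives $O(n\min\{n,(1-|\rho_m|)^{-1}\})$, which is of the stated order. \fin

The next lemma controls exponential moments by second moments. It is what makes
the bound hold for all tests.

\begin{lemma}\label{LE}
Let $m_l$ be finitely many integers, and let $b_{il}$ be complex numbers that
are fixed given $\CG$. Consider the vector $Z=(\sum_ib_{il}e(m_lt_i))_l$, and
put $q=E(|Z|^2\mid\CG)$. There is an absolute constant $K$ such that
$$
E\big(\exp(\lambda|Z|^2)\mid\CG\big)\le\exp(K\lambda q)\qquad
\text{if}\ \lambda\ge0\ \text{and}\ \lambda q\le1/K .
$$
\end{lemma}
{\bf Proof}. We work conditionally on $\CG$ and reveal the hidden $v_j$ in
increasing order of $j$. Put $z_{jl}=e(m_l\e v_j/2n)$. By \eqref{walk}, the
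martingale differences $d_j$ of $Z$ have coordinates
$$
d_{jl}=T_{jl}\,(z_{jl}-\rho_{m_l})\prod_{j'<j,\ j'\ \mathrm{hidden}}z_{j'l},
$$
where the $T_{jl}$ are nonrandom. The product has modulus one, so
$$
E|d_j|^2=\sum_l|T_{jl}|^2(1-\rho_{m_l}^2).
$$
With $x=\pi\e m_l/n$ we have
$|z_{jl}-\rho_{m_l}|^2\le4\min(1,x^2)\le A(1-\rho_{m_l}^2)$, where $A$ is an
absolute constant. Therefore $|d_j|^2\le A\,E|d_j|^2$ almost surely. Also
$\sum_jE|d_j|^2+|EZ|^2=q$.

For Hilbert space valued martingale differences with $|d_j|\le s_j$, Pinelis
\cite[Theorem 3.5]{Pi} gives
$\Pr(|\sum d_j|\ge x)\le2\exp(-x^2/(2\sum s_j^2))$. Consequently
$\Pr(|Z|\ge\sqrt q+x)\le2\exp(-x^2/(2Aq))$. Thus $E\exp(c|Z|^2/q)\le2$ for an
absolute $c>0$, and Jensen's inequality completes the proof. \fin

Let $\mu=(f(t_i))_{i\le\nu}$. The variables that generate $\CG$ have the same
law under both mixtures. So it suffices to prove that $E\,\mathrm{TV}\to0$,
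where $\mathrm{TV}$ is the total variation distance between the conditional laws
of $\xi$ and $\mu+\xi$ given $\CG$. Below, $t_i'$ denotes a second copy of
$t_i$, obtained by drawing the hidden $v_j$ afresh.

\subsection{Lower bounds in case (I)}

\subsubsection{Prior on the function}

We choose a set $\Lambda\subset\CN(C)$ and weights $a_l\ge0$ with
$\sum_\Lambda a_l^2=r^2$. If some $l\in\CN(C)$ has $|l_1|>n/4$, we take
$\Lambda=\{l\}$.

Otherwise, consider the segments $S_1(l)$ for those nonzero $l\in\CN(C)$ whose
first nonzero coordinate is positive. By symmetry they cover at least
$(N_1(C)-1)/2$ points. On each line, a minimal subcover splits into two families
of disjoint segments. So we can choose $\Lambda$ such that the $S_1(l)$,
$l\in\Lambda$, are disjoint and cover at least $(N_1(C)-1)/4$ points. As
$W_{l_1}/2\le\#S_1(l)\le2W_{l_1}$, we have
$$
D:=\sum_{l\in\Lambda}W_{l_1}\gtrsim N_1(C).
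$$
We put $a_l^2=r^2W_{l_1}/D$.

With {\em iid} uniform phases $\varphi_l$, independent of everything else, let
$$
f(t)=\sqrt2\sum_{l\in\Lambda}a_l\cos(2\pi l\cdot t+\varphi_l).
$$
Then $\|f\|=r$, and $f\in\CF$ as soon as $Cr\le1$.

\subsubsection{Covariance matrix}

Let $\Gamma$ be the positive semidefinite Hermitian matrix with entries
$$
\Gamma_{ii'}=\sum_{l\in\Lambda}a_l^2\,E\big(e_l(t_i-t_{i'})\mid\CG\big).
$$
Then $E(\mu\mu^\top\mid\CG)=\re\Gamma$. Let $\|\cdot\|_{\HS}$ denote the
Hilbert--Schmidt norm.

\begin{lemma}\label{LC}
$E\|\Gamma\|_{\HS}^2\to0$.
\end{lemma}
{\bf Proof}. If $\Lambda=\{l\}$ with $|l_1|>n/4$, then \eqref{decay} and
Lemma~\ref{LB} give $E\|\Gamma\|^2_{\HS}\le r^4EB(l_1)\lesssim nr^4\to0$. So
assume that all $|l_1|\le n/4$.

Split the points according to the half of $[0,1]$ that contains $y_i^1$. Since
$\Gamma$ is positive semidefinite, its norm is at most the sum of the norms of
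the two diagonal blocks. By reflection these two norms have the same law, so we
treat the left block. As $|\Gamma_{ii'}|\le r^2$, pairs with equal labels
contribute $O(nr^4)$. For the other pairs we use
$$
|\Gamma_{ii'}|^2=\sum_{l,l'\in\Lambda}a_l^2a_{l'}^2\,
E\big(e_l(t_i-t_{i'})\,\overline{e_{l'}(t_i'-t_{i'}')}\mid\CG\big).
$$
Integration over the coordinates other than the first removes all terms except
those where $l$ and $l'$ agree in these coordinates. We write $l\parallel l'$
for this relation. Fix such a pair, and put $h=l_1-l_1'$, so that $|h|\le n/2$.

Take labels $j$ and $j+k+1$. The expected number of pairs of left points with
these two labels is $2\cdot2/4=1$. In the first coordinate, the distance between
the two values of $t$ is the mass of the $k$ cells in between plus the masses of
two parts of cells at the ends. Given the labels, and given that both points are
on the left, these $k+2$ masses are independent.

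The two end masses are common to both copies, have the same law and are at most
$1/n$. Together they contribute a factor $\chi^2$ which does not depend on $j$
or $k$ and satisfies
$$
|\chi|\le1,\qquad|\chi^2-1|\lesssim|h|/n .
$$
A cell in between contributes $e(h/2n)\rho_{l_1}\rho_{l_1'}$ if its label is
hidden, and $e(h/2n)\rho_h$ if it is not. Labels are hidden independently, so on
average each such cell contributes
$$
\omega=\varrho\,e(h/2n),\qquad
\varrho=\pi_0\rho_{l_1}\rho_{l_1'}+(1-\pi_0)\rho_h .
$$
The total over left pairs with distinct labels is therefore
$2\sum_{l\parallel l'}a_l^2a_{l'}^2\re T(l,l')$, where
$$
T(l,l')=\chi^2\sum_{k=0}^{n-2}(n-1-k)\,\omega^k .
$$
Put $V=W_{l_1}+W_{l_1'}$. We claim that
\begin{equation}\label{lorentz}
\re T(l,l')\le O\Big(n+\frac{n^2V}{(V+|h|)^2}\Big).
\end{equation}
If $V+|h|\le3$, this follows from $|T|\le n^2$. Let $V+|h|>3$. We have
$\varrho\ge4/\pi^2$ and $n(1-\varrho)\asymp V-2$. Since
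$|1-\omega|^2=(1-\varrho)^2+4\varrho\sin^2(\pi h/2n)$, it follows that
$n|1-\omega|\asymp V+|h|$. Summing the series, we get
$$
T=\frac n{1-\omega}+\frac{n(\chi^2-1)}{1-\omega}
-\chi^2\frac{1-\omega^n}{(1-\omega)^2}.
$$
The second term is $O(n)$ and the third is $O(n^2/(V+|h|)^2)$. For the first,
$$
\re\frac n{1-\omega}=\frac{n(1-\varrho\cos(\pi h/n))}{|1-\omega|^2}
\lesssim\frac{n^2V+nh^2}{(V+|h|)^2}.
$$
This proves \eqref{lorentz}.

Fix $l$. If $l'\parallel l$ and $m\in S_1(l')$, then
$W_{l_1}+|m_1-l_1|\le V+|h|$. The segments are disjoint, so
$$
\sum_{l':\,l'\parallel l}\frac{W_{l_1'}}{(V+|h|)^2}
\le2\sum_{j\in\Z}\frac1{(W_{l_1}+|j|)^2}\lesssim\frac1{W_{l_1}} .
$$
Using the symmetry in $l$ and $l'$, we obtain
$$
\sum_{l\parallel l'}\frac{a_l^2a_{l'}^2V}{(V+|h|)^2}
=\frac{2r^4}{D^2}\sum_lW_{l_1}^2\sum_{l':\,l'\parallel l}
\frac{W_{l_1'}}{(V+|h|)^2}\lesssim\frac{r^4}D .
$$
Altogether $E\|\Gamma\|_{\HS}^2\lesssim nr^4+n^2r^4/D\to0$. \fin

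\subsubsection{Bayesian likelihood ratio}

We use a truncated second moment argument (see \cite{ISu} for the method). Let
$\pi$ be the conditional law of $\mu$ given $\CG$. Fix $\delta\in(0,1/K)$ and
put $G=\{z\in\R^\nu:z^\top\Gamma z\le\delta\}$. By Markov's inequality,
$$
\pi(G^c)\le\delta^{-1}\operatorname{Tr}(\Gamma\re\Gamma)
\le\delta^{-1}\|\Gamma\|_{\HS}^2 .
$$
For $z\in G$, let $Z=(a_l\sum_iz_ie_l(t_i))_{l\in\Lambda}$, so that
$E(|Z|^2\mid\CG)=z^\top\Gamma z\le\delta$. We average first over the phases,
using $E\exp(x\cos\varphi_l)\le\exp(x^2/4)$, and then apply Lemma~\ref{LE} to
the first coordinate:
$$
\int\exp\langle z,z'\rangle\,\pi(dz')\le E\big(\exp(|Z|^2/2)\mid\CG\big)
\le\exp(K\delta).
$$
The conditional likelihood ratio is at least
$L_G=\int_G\exp(\langle x,z\rangle-|z|^2/2)\,\pi(dz)$. Under $H_0$ and given
$\CG$, $L_G$ has mean $\pi(G)$, and its second moment is
$$
\int_G\int_G\exp\langle z,z'\rangle\,\pi(dz')\,\pi(dz)\le\exp(K\delta).
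$$
Hence
$$
\mathrm{TV}\le E_0\big((1-L_G)_+\mid\CG\big)
\le\big(\exp(K\delta)-1+2\pi(G^c)\big)^{1/2}.
$$
By Lemma~\ref{LC}, $\limsup E\,\mathrm{TV}\le(\exp(K\delta)-1)^{1/2}$. Letting
$\delta\to0$ settles case (I).

\subsection{Lower bounds in case (II)}

Here the single function $f(t)=\sqrt2\,r\cos(2\pi l\cdot t)$ is enough. Let
$\mu'=(f(t_i'))_i$. Then
$$
\mathrm{TV}^2\le E\big(\exp\langle\mu,\mu'\rangle\mid\CG\big)-1,\qquad
\langle\mu,\mu'\rangle=r^2\re(X_++X_-),
$$
where $X_\pm=\sum_ie_l(t_i\pm t_i')$. Let $B_k$ be the variable $B(l_k)$ for
coordinate $k=1,2$. By Lemma~\ref{LB},
$r^2EB_k/n\lesssim r^2+nr^2/W_{l_k}\to0$. So, for some $\eta_n\to0$, the event
$$
\Omega=\{n\le\nu\le3n,\ \ r^2(B_1+B_2)/n\le\eta_n\}\in\CG
$$
has probability tending to one.

Split the coordinates of $(y_i,t_i,t_i')$ into three groups: the first, the
second and all the others. Given $\nu$, this produces three independent
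exchangeable lists. Condition on the three lists up to order. This determines
$\Omega$ and the sums
$$
Z_{k,\pm}=\sum_ie\big(l_k(t_i^k\pm t_i'^k)\big),\qquad k=1,2,
$$
and it leaves three independent uniform orderings. Each term of $X_\pm$ is a
product of three factors of modulus one, one from each list. Hence the
conditional mean $\bar X_\pm$ of $X_\pm$ satisfies
$|\bar X_\pm|\le|Z_{1,\pm}||Z_{2,\pm}|/\nu$. On $\Omega$ we get
\begin{equation}\label{six}
|\langle\mu,\mu'\rangle|\le\sum_\pm\Big(r^2|X_\pm-\bar X_\pm|
+\frac{r^2}{2n}|Z_{1,\pm}|^2+\frac{r^2}{2n}|Z_{2,\pm}|^2\Big).
\end{equation}
By convexity, it suffices to show that $E[(\exp(6Y)-1);\Omega]\to0$ for each of
the six terms $Y$ in \eqref{six}.

A transposition in one list changes $X_\pm$ by at most $4$. Revealing the
orderings one entry at a time, Azuma's inequality gives the conditional bound
$\Pr(|X_\pm-\bar X_\pm|>x)\le4\exp(-cx^2/\nu)$, with an absolute $c>0$. Since
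$nr^4\to0$, this deals with the terms of the first kind.

For the others, condition instead on $\CG$ and on the second copy. Apply
Lemma~\ref{LE} to coordinate $k$, with $b_i=e(\pm l_kt_i'^k)$ and
$\lambda=3r^2/n$. By \eqref{decay}, $q\le B_k$. So on $\Omega$ the conditional
mean of $\exp(6Y)$ is at most $\exp(3K\eta_n)\to1$.

Thus $E\,\mathrm{TV}\to0$, and Theorem~\ref{T1}(1) is proved. \fin

\section{Appendix 2: proof of upper bounds}

The sample size is again $n$. We regard $[0,1)$ as a circle, identify a function
$g$ with the vector $(g(t_i))_i$, and write
$\langle f,g\rangle_n=n^{-1}\sum_if(t_i)g(t_i)$, with norm $\|\cdot\|_n$. If $g$
has at most $N$ frequencies, then $\|g\|_\infty^2\le N\|g\|^2$. Hence, for real
$f\in L_2$ and real $g$,
\begin{equation}\label{emp}
E\big(\langle f,g\rangle_n-\langle f,g\rangle\big)^2\le(N/n)\|f\|^2\|g\|^2 .
\end{equation}
Among $n$ uniform points on the circle, the arc from a given point to its $k$th
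successor, $1\le k<n$, has the Beta$(k,n-k)$ law. Its mean is $k/n$ and its
variance is at most $k/n^2$.

\subsection{Fourier coefficients computed from ranks}

Let $\Z_n=\Z/n\Z$, and let $|m|_n$ be the distance from $m$ to $n\Z$. Put
$$
\mathcal Vf(m)=\frac1n\sum_{i=1}^nf(t_i)\,\overline{e_m(\hat t_i)} .
$$

\begin{lemma}\label{LL}
Let $d=1$, and let $P(l,m)=E|\mathcal Ve_l(m)|^2$ for $l\in\Z$, $m\in\Z_n$. Then
$P(l,\cdot)$ is a probability distribution, and
$E\,\mathcal Ve_l(m)\overline{\mathcal Ve_{l'}(m)}=0$ for $l\ne l'$. Moreover,
for $x>0$,
$$
\sum_{m:\,|m-l|_n\ge x}P(l,m)\le\frac{20\,l^2}{nx}.
$$
\end{lemma}
{\bf Proof}. The first claim is Parseval's identity on $\Z_n$. Rotating all the
$t_i$ by $v$ preserves their law and shifts the ranks cyclically. It multiplies
$\mathcal Ve_l(m)\overline{\mathcal Ve_{l'}(m)}$ by $e((l-l')v)$, which gives
the second claim.

Let $t_{(j)}$, $j\in\Z_n$, be the order statistics. Parseval's identity also
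gives
$$
\sum_m|\mathcal Ve_l(m)|^2\,e\big((m-l)k/n\big)
=\frac1n\sum_je_l\big(t_{(j+k)}-t_{(j)}-k/n\big).
$$
Taking real parts and expectations, we get, for $0\le k<n$,
$$
\sum_mP(l,m)\big(1-\cos(2\pi(m-l)k/n)\big)\le2\pi^2l^2k/n^2 .
$$
We may assume $x\ge1$. Average over $0\le k<k_0=\lceil n/x\rceil$. If
$|m-l|_n\ge x$, the average of the cosines is at most
$n/(2k_0|m-l|_n)\le1/2$. The average of the right side is at most
$\pi^2l^2/(nx)$, and $2\pi^2<20$. \fin

The next lemma is the known variance bound for Latin hypercube sampling
(\cite{St}, \cite{Ow}). We include the short proof.

\begin{lemma}\label{LH}
Let $d<\infty$ and $R_i=(R_i^k)_k$. For every $g:\Z_n^d\to\mathbb C$, the
variance of $n^{-1}\sum_ig(R_i)$ is at most $(n-1)^{-1}n^{-d}\sum_j|g(j)|^2$.
\end{lemma}
{\bf Proof}. The variables $X_m=n^{-1}\sum_ie_m(\hat t_i)$, $m\in\Z_n^d$, are
orthogonal, because cyclic shifts of the ranks preserve their law. We have
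$X_0=1$. If $m$ has $J\ge1$ nonzero coordinates, then
$$
E|X_m|^2=\frac1n+\frac{n-1}n\Big(\frac{-1}{n-1}\Big)^J\le\frac1{n-1}.
$$
Now expand $g$ in characters. \fin

\subsection{Upper bounds for Theorem \ref{T1}}

Take $C=1/(2r_n^+)$, and write $\CN$, $N$, $W$ for the quantities at this level.
Any level at which the expression in \eqref{rpm} is at most $2r_n^+$ is at least
$C$. By monotonicity, $D_n^+(C)\le16n^2(r_n^+)^4=n^2C^{-4}$. Hence
$$
Cr_n\to\infty,\qquad n^2r_n^4/D_n^+(C)\to\infty .
$$
Also $N=o(n)$. Otherwise, along a subsequence, $D_n^+(C)\gtrsim n$ and
$C^4\lesssim n\lesssim N$, which contradicts {\bf (B0)}.

\begin{lemma}\label{LS}
Fix $\eta\in(0,1)$. Suppose that the ranks determine a family of at most
$\exp(H)$ orthogonal projections $\Pi$ of $\R^n$, each onto a space of dimension
at most $M$, where $H\ge1$. Suppose that every real $g$ with frequencies in
$\CN$ satisfies
\begin{equation}\label{approx}
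\Pr\big(\min_\Pi\|g-\Pi g\|_n\le\|g\|/2\big)\ge1-\eta .
\end{equation}
If $(M+H)H\lesssim D_n^+(C)$, then there are rank tests with
$\limsup\gamma(\CF,r_n,\psi_n)\le2\eta$.
\end{lemma}
{\bf Proof}. Put $H'=H+\log(1/\eta)$. Reject if, for some $\Pi$,
$$
|\Pi x|^2-\operatorname{Tr}\Pi>2\sqrt{MH'}+2H' .
$$
The type I error is at most $\eta$, since
$\Pr(\chi_k^2-k\ge2\sqrt{kv}+2v)\le\exp(-v)$ for $v>0$
\cite[Lemma 1]{LM}. The threshold is $o(nr_n^2)$.

Let $f\in\CF(r_n)$, and let $g$ be its part with frequencies in $\CN$. Then
$\|f-g\|\le1/C=o(\|f\|)$, so $\|f-g\|_n=o_P(\|f\|)$. By \eqref{emp},
$\|g\|_n=\|f\|(1+o_P(1))$. Let $\Pi$ be the minimizer in \eqref{approx}; it
depends on the design only. With probability at least $1-\eta-o(1)$,
$$
\lambda:=n\|\Pi f\|_n^2\ge nr_n^2/5 .
$$
Given the design, $|\Pi x|^2-\operatorname{Tr}\Pi$ has mean $\lambda$ and
variance at most $2M+4\lambda$. By Chebyshev's inequality, the type II error is
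at most $\eta+o(1)$, uniformly in $f$. \fin

It remains to construct such a family for each fixed $\eta$; a diagonal argument
then lets $\eta\to0$. If $D_n^+(C)=n$, the identity alone will do. So assume
$D_n^+(C)<n$, and let $A=A(\eta)\ge1$ be a large constant.

\subsubsection{One variable}

Let $S\subset\Z_n$ consist of the $m$ with $|m-l|_n\le Al^2/n$ for some
$l\in\CN$. Let $\Pi$ project onto the span of the vectors $(e_m(\hat t_i))_i$,
$m\in S$. It is real because $S=-S$. By Lemma~\ref{LL},
$$
E\|g-\Pi g\|_n^2=\sum_{l\in\CN}|\theta_l|^2\sum_{m\notin S}P(l,m)
\le20\|g\|^2/A .
$$
This gives \eqref{approx} for $A\ge80/\eta$.

The real intervals with centres $l\in\CN$ and radii $\lfloor l^2/n\rfloor+1/2$
have a union of length $N_1(C)$. Dilating each about its centre by the factor
$2A+1$ multiplies this length by at most $2A+1$. The dilated intervals have
radii at least $Al^2/n+1/2$. So $\#S\le(2A+1)N_1(C)$, and Lemma~\ref{LS} applies
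with $H=1$.

\subsubsection{Several variables}

For $d\ge2$ we search over the possible positions of the design points. Put
$$
J=\lceil A^2W\rceil,\qquad b=\lceil n/J\rceil,\qquad h=(nJ)^{-1/2}.
$$
Since $W^2<n$, we have $J\le n$ for large $n$. Also $h|l|_\infty\le1/A$ for
$l\in\CN$.

Consider one coordinate and omit its superscript. Let
$k_i\in\{0,\ldots,n-1\}$ equal $R_i-R_1$ modulo $n$. An integer sequence
$z=(z_j)_{0\le j\le(n-1)/b}$ with $z_0=0$ defines trial positions
$$
s_i(z)=k_i/n+h\,z_{\lfloor k_i/b\rfloor}.
$$
One such sequence for each coordinate gives points $s_i(z)\in\R^d$. Call $z$
{\em admissible} if the sum of the $|z_j-z_{j-1}|$, over all $j$ and all
coordinates, is at most $3AdJ$. The number of admissible $z$ is at most
$$
\exp(3AdJ)\Big(\sum_{m\in\Z}\exp(-|m|)\Big)^{dJ}\le\exp(4AdJ).
$$
For admissible $z$, let $\Pi_z$ project onto the space of vectors
$(g(s_i(z)))_i$, where $g$ runs over the real functions with frequencies in
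$\CN$. We can take $M=N$ and $H=4AdJ\lesssim W$, as Lemma~\ref{LS} requires.

We now verify \eqref{approx}. In each coordinate, let $k/n+Y_k$ be the length of
the arc from $t_1$ to its $k$th successor. Then $Y_0=0$ and
$E(Y_k-Y_{k'})^2\le|k-k'|/n^2$, and the $k_i$ are independent of $(Y_k)$. Let
$z_j^*$ be the integer nearest to $Y_{jb}/h$. We have
$$
E|z_j^*-z_{j-1}^*|\le1+\sqrt b/(nh)\le3,
$$
so $z^*$ is admissible with probability at least $1-1/A$. Next,
$t_1+s_i(z^*)=t_i+\zeta_i$ modulo $1$, where each coordinate of $\zeta_i$ has
the form $hz^*_{\lfloor k_i/b\rfloor}-Y_{k_i}$. Its second moment is at most
$h^2/2+2(b-1)/n^2\le3h^2$.

The vector $\zeta_i$ depends only on the differences of the points $t_j$ modulo
$1$. It is therefore independent of $t_i$, and
$$
E|g(t_i+\zeta_i)-g(t_i)|^2=\sum_{l\in\CN}|\theta_l|^2E|e_l(\zeta_i)-1|^2
\le12\pi^2d^2A^{-2}\|g\|^2 .
$$
The function $g(t_1+\cdot)$ has its frequencies in $\CN$. So, when $z^*$ is
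admissible, $(g(t_i+\zeta_i))_i$ lies in the range of $\Pi_{z^*}$. Markov's
inequality gives \eqref{approx} once $1/A+48\pi^2d^2/A^2\le\eta$. This proves
Theorem~\ref{T1}(2). \fin

\subsection{Upper bounds for Theorem \ref{T2}}

Now $C$, $\CN$, $N$ and $w_l$ are as in Section 4. Thus $N\to\infty$, $N=o(n)$
and $I_0\asymp I_1\asymp N$. Choose a finite $d'=d'_n\le d$ such that all
$l\in\CN$ are supported on the first $d'$ coordinates. No constant below depends
on $d'$. By {\bf (E1)}, $|l|_\infty=o(n)$ on $\CN$, so we may regard $w$ as a
function on $\Z_n^{d'}$.

Let $G$ be the real positive semidefinite matrix with entries
$G_{ij}=n^{-1}\sum_lw_le_l(\hat t_i-\hat t_j)$. Its diagonal entries equal
$I_1/n$. With $G_0=G-(I_1/n)\,\mathrm{Id}$, the statistic \eqref{U} is
$$
\hat U_n=x^\top G_0x/\sqrt{2I_0}.
$$

\subsubsection{Type I error}

The nonzero eigenvalues of $G$ are those of the matrix
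$(\sqrt{w_lw_m}\,X_{l-m})_{l,m\in\CN}$, with $X_m$ as in the proof of
Lemma~\ref{LH}. The expected squared Hilbert--Schmidt distance between this
matrix and $\operatorname{diag}(w_l)$ is at most $N^2/(n-1)=o(N)$. Moreover,
$\|G-G_0\|_{\HS}^2=I_1^2/n=o(N)$. It follows that
\begin{equation}\label{norms}
\|G_0\|_{\HS}^2=I_0(1+o_P(1)),\qquad\|G\|_{\op}+\|G_0\|_{\op}=o_P(\sqrt N).
\end{equation}
The matrix $G_0$ has trace zero. Diagonalizing it and applying Lindeberg's
theorem conditionally on the design, we find that
$\zeta_n=\xi^\top G_0\xi/\sqrt{2I_0}$ is asymptotically standard Gaussian. Hence
$\alpha(\psi_n^H)=1-\Phi(H)+o(1)$, uniformly in $H$.

\subsubsection{Minimax type II error}

Take any sequence $f=f_n\in\CF(r_n)$, and put $a_f^2=\sum_lw_l|\theta_l|^2$.
Since $w_l\ge1-c_l^2/C^2$, we have $a_f^2\ge\|f\|^2-C^{-2}$. By \eqref{extr},
\begin{equation}\label{af}
h_f:=na_f^2/\sqrt{2I_0}\ge u_n,\qquad\|f\|^2\le a_f^2+r_n^2\lesssim a_f^2 .
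\end{equation}

\begin{lemma}\label{LQ}
$Q:=\sum_{m\in\CN}w_m|\mathcal Vf(m)|^2\ge a_f^2(1-o_P(1))$.
\end{lemma}
{\bf Proof}. Let $f_1$ be the conditional mean of $f$ given the first $d'$
coordinates. For $m\in\CN$ we have $E|\mathcal V(f-f_1)(m)|^2\le\|f\|^2/n$. Let
$\CO$ be generated by the order statistics of these $d'$ coordinates. For a
function $g$ of these coordinates, put
$$
\mathcal V_0g(m)=E(\mathcal Vg(m)\mid\CO),\qquad m\in\Z_n^{d'}.
$$
This is the discrete Fourier transform of $g$ on the product grid of the order
statistics. By Lemma~\ref{LH}, applied given $\CO$, and by \eqref{af},
\begin{equation}\label{VV}
E\sum_{m\in\CN}|\mathcal Vf(m)-\mathcal V_0f_1(m)|^2\lesssim(N/n)\|f\|^2
=o(a_f^2).
\end{equation}

Let $g=\sum_l\sqrt{w_l}\,\theta_le_l$ and $\tilde g=\sum_lw_l\theta_le_l$. Then
$\|g\|^2=\langle f_1,\tilde g\rangle=a_f^2$. We use $|\cdot|$ and
$(\cdot,\cdot)$ for the norm and the inner product of $\ell_2(\Z_n^{d'})$.
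Parseval's identity on the grid gives
$(\mathcal V_0g_1,\mathcal V_0g_2)=E(\langle g_1,g_2\rangle_n\mid\CO)$ for real
$g_1,g_2$. By \eqref{emp} and \eqref{af},
\begin{equation}\label{three}
\begin{gathered}
|\mathcal V_0g|^2=a_f^2(1+o_P(1)),\qquad
(\mathcal V_0f_1,\mathcal V_0\tilde g)=a_f^2(1+o_P(1)),\\
|\mathcal V_0f_1|=O_P(a_f).
\end{gathered}
\end{equation}

The coefficient $\mathcal V_0e_l(m)$ is a product of $d'$ independent factors of
the kind treated in Lemma~\ref{LL}. Therefore
$$
E|\sqrt w\,\mathcal V_0g-\mathcal V_0\tilde g|^2
=\sum_{l\in\CN}w_l|\theta_l|^2\sum_m(\sqrt{w_m}-\sqrt{w_l})^2
\prod_kP(l_k,m_k).
$$
By the same lemma, the $m$ with $|m_k-l_k|_n>\delta_n|l_k|$ for some $k$ have
total weight at most $20|l|_1/(n\delta_n)$. For the other $m$ we use
$(\sqrt{w_m}-\sqrt{w_l})^2\le|w_m-w_l|$. By {\bf (E1)}, the whole expression is
$o(a_f^2)$. Together with \eqref{three}, this gives
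$$
|\sqrt w\,\mathcal V_0f_1|\,|\mathcal V_0g|
\ge|(\mathcal V_0f_1,\sqrt w\,\mathcal V_0g)|=a_f^2(1+o_P(1)).
$$
So $|\sqrt w\,\mathcal V_0f_1|\ge a_f(1-o_P(1))$, and \eqref{VV} completes the
proof. \fin

With $\mu=(f(t_i))_i$ and $\hat h=nQ/\sqrt{2I_0}$, we have $\mu^\top G\mu=nQ$
and
$$
\hat U_n=\zeta_n+\hat h-\frac{I_1|\mu|^2}{n\sqrt{2I_0}}
+\frac{2\,\xi^\top G_0\mu}{\sqrt{2I_0}} .
$$
Lemma~\ref{LQ} says that $\hat h\ge h_f(1-o_P(1))$. By \eqref{af},
$|\mu|^2=O_P(na_f^2)$, so the third term is $O_P(h_fN/n)=o_P(\hat h)$. Given the
design, the last term is centred, and by \eqref{norms} its variance is
$$
\frac{2|G_0\mu|^2}{I_0}\le\frac4{I_0}\Big(\|G\|_{\op}\,nQ
+\frac{N^2}{n^2}|\mu|^2\Big)=o_P(\hat h).
$$
That term is therefore $o_P(1+\hat h)$. Since $h_f\ge u_n$, we conclude that
$$
\hat U_n\ge\zeta_n+u_n(1-o_P(1))-o_P(1).
$$
We pass to subsequences along which $u_n$ is bounded or tends to infinity. In
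either case $\Pr(\hat U_n\le H)\le\Phi(H-u_n)+o(1)$, both for $H=H^{(\alpha)}$
and for $H=u_n/2$. The sequence $f_n$ was arbitrary, so Theorem~\ref{T2}
follows. \fin

\end{document}
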